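# How far the C-index can jump at a strongly stable C-stationary point

Claude

*Autonomous unpublished manuscript*

**Abstract** We study mathematical programs with complementarity constraints (MPCC) having $n$ variables, $l$ complementarity constraints and no further inequality constraints. Hernández Escobar and Rückmann characterized strongly stable C-stationary points under hypotheses that include the constraint qualification C-MFCQ. We determine what happens to the C-index without it. Put $d=n-l$. The nondegenerate C-stationary points obtained from a strongly stable one by small perturbations have at most two different C-indices, and two different ones add up to $d-1$ or $d+1$. If $l<n<2l$, every such pair occurs. Under C-MFCQ there is only one index, whereas a strongly stable point violating C-MFCQ never has a convex set of Lagrange vectors. For $d\ge1$, a nondegenerate minimizer can be deformed into a nondegenerate maximizer through strongly stable points if and only if $n<2l$ and $d$ is even. Every such deformation violates C-MFCQ at least $d$ times, and this bound is attained.

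**Keywords** MPCC · Strong stability · C-stationary point · C-index · Parametric optimization · Morse theory

**Mathematics Subject Classification** 90C33 · 90C31 · 49K40 · 57R70

## 1 Introduction

The subject of this paper is the mathematical program with complementarity constraints (MPCC)

$$P:\quad \min_{x\in M(P)} f(x),\qquad M(P)=\{x\in\mathbb R^n:\ \min\{r_m(x),s_m(x)\}=0,\ m=1,\dots,l\},\tag{1.1}$$

where $f,r_m,s_m\in\mathcal C^2(\mathbb R^n,\mathbb R)$. We write $d=n-l$ for the expected dimension of $M(P)$.

A stationary point is strongly stable in the sense of Kojima [12] if it persists, stays locally unique and moves continuously under $\mathcal C^2$-small perturbations. In standard nonlinear programming this property implies the Mangasarian–Fromovitz constraint qualification [5], and it keeps the stationary index locally constant [12]. Hence a path of strongly stable points cannot lead from a minimizer to a saddle point.

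For MPCC the topological type of a nondegenerate C-stationary point is given by its C-index [10,15], which ranges from $0$ (minimizers) to $d$ (maximizers). Strong stability was characterized under MPCC-LICQ in [11], and for $n+1$ active constraints in [7]. Hernández Escobar and Rückmann [8] treated any number of active constraints under two assumptions: C-MFCQ holds (A1), and no basic Lagrange vector vanishes on both constraints of a biactive pair (A2). Their criteria [8, Theorems 6.2 and 6.3] force the set of Lagrange vectors to be convex [8, Corollary 6.3]. Their motivation is that strong stability should express stability of the topological changes of the lower level sets.

Our goal is to find out how much of this survives without A1 and A2. For a strongly stable point of (1.1) we prove the following.

- If C-MFCQ holds, all nearby nondegenerate points have the same C-index.
- If C-MFCQ fails, the set of Lagrange vectors is not convex. Thus the criteria of [8] fail at *every* strongly stable point outside A1.
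- If C-MFCQ fails, the nearby C-indices form a set $\{i,j\}$ with $i+j=d\pm1$. This requires $l<n<2l$, and in that range all such sets occur. In particular, the index can jump from $0$ to $d-1$.

For $d\geq1$ we then determine the path components of the space of strongly stable points. There are $d+1$ of them if $n\ge 2l$. If $n<2l$, there are two for odd $d$ and only one for even $d$. In the last case, passing from a nondegenerate minimizer to a nondegenerate maximizer requires $d$ violations of C-MFCQ, and $d$ suffice.

Index changes in generic one-parameter families were described in [9] for nonlinear programs; see [2] for critical sets of MPCC. In the generic families of quadratic programs studied by Ralph and Stein [15], the C-index changes only at turning points, and by one. The jumps found here occur without turning or branching, and they can be arbitrarily large. The stability criterion in Lemma 4.1 falls within the scope of [7]. We claim no novelty for it, or for the mere fact that C-MFCQ can fail at a strongly stable point. To our knowledge, the classification of index jumps and its consequences for paths are new.

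The paper is arranged as follows. Section 2 fixes notation and states the results that we quote. Section 3 contains three auxiliary lemmas. Section 4 reduces a failure of C-MFCQ to a simple case and gives the examples. Section 5 bounds the possible jumps by Morse theory. The main results are in Sect. 6, and Sect. 7 has some final remarks.

## 2 Preliminary notations and results

Problems carry the topology of $\mathcal C^2$-convergence of $(f,r,s)$ on compact sets. Gradients are row vectors. We put $g=(r,s)$, so that $g_m=r_m$ and $g_{l+m}=s_m$, and we let $m(a)$ be the pair to which $g_a$ belongs. For $x\in M(P)$ define

$$A(x)=\{a: g_a(x)=0\},\quad I_{rs}(x)=\{m: r_m(x)=s_m(x)=0\},\quad A_{rs}(x)=\{a: m(a)\in I_{rs}(x)\}.$$

The elements of the last two sets are called *biactive*.

A vector $y=(\rho,\sigma)\in\mathbb R^{2l}$ is *admissible* at $x$ if $y_a=0$ for $a\notin A(x)$ and $\rho_m\sigma_m\ge0$ for all $m$. The set $\mathcal L(P,x)$ of *Lagrange vectors* consists of the admissible solutions of

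$$Df(x)=\sum_a y_aDg_a(x).\tag{2.1}$$

The point $x$ is *C-stationary* if $\mathcal L(P,x)\ne\emptyset$. A *singular vector* is an admissible $\gamma\neq0$ with $\sum_a\gamma_aDg_a(x)=0$. *C-MFCQ* means that there is no singular vector [8, Lemma 3.3], and *MPCC-LICQ* means that the active gradients are linearly independent. A feasible point is an *FJC point* if it is C-stationary or violates C-MFCQ.

**Definition 2.1** [11,12] A C-stationary point $\bar x$ of $\bar P$ is *strongly stable* if there is a closed ball $V$ centered at $\bar x$ with the following property. Every $P$ sufficiently $\mathcal C^2$-close to $\bar P$ on $V$ has exactly one C-stationary point in $V$, and this point tends to $\bar x$ as $P\to\bar P$ on $V$. For fixed $n$ and $l$, the space of all such pairs $(\bar P,\bar x)$ is denoted by $\mathcal S$.

Since $\mathcal C^2$-functions on a ball admit a bounded extension operator, $V$ may be shrunk. Hence strong stability depends only on the data near $\bar x$.

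**Theorem 2.1** ([6]; see [8, Theorem 3.2, Corollaries 3.1 and 6.2]) *Let $(\bar P,\bar x)\in\mathcal S$.*

(1) *There are a closed ball $V$ centered at $\bar x$ and a convex neighborhood $W$ of $\bar P$ such that each $P\in W$ has exactly one FJC point $\hat x(P)$ in $V$. Moreover, $(P,\hat x(P))\in\mathcal S$, and $\hat x$ is continuous.*

(2) *If $|A(\bar x)|\le n$, then C-MFCQ holds at $\bar x$.*

**Definition 2.2** [10,15] A C-stationary point $x$ with Lagrange vector $y=(\rho,\sigma)$ is *nondegenerate* if

- MPCC-LICQ holds at $x$,
- $\rho_m\sigma_m>0$ for all $m\in I_{rs}(x)$, and
- the Hessian of $\mathbf L=f-\sum_ay_ag_a$ is nonsingular on the tangent space $\bigcap_{a\in A(x)}\ker Dg_a(x)$.

Its *C-index* is the number of negative eigenvalues of this restricted Hessian plus the number of $m\in I_{rs}(x)$ with $\rho_m<0$.

Replacing $f$ by $-f$ preserves C-stationarity and strong stability, and it changes the C-index $i$ to $d-i$. Nondegenerate points are strongly stable [11]. The problems all of whose C-stationary points are nondegenerate are dense [10].

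**Definition 2.3** Let $\mathcal N_i$ be the set of pairs $(P,x)$ such that $x$ is a nondegenerate C-stationary point of $P$ with C-index $i$. The *index set* of $(\bar P,\bar x)\in\mathcal S$ is

$$\mathcal I(\bar P,\bar x)=\{i:\ (\bar P,\bar x)\in\operatorname{cl}\mathcal N_i\}.$$

By density and Theorem 2.1, this set is nonempty. In particular, $l\le n$ whenever $\mathcal S\neq\emptyset$. Since the finitely many sets $\operatorname{cl}\mathcal N_i$ are closed,

$$\mathcal I(P,x)\subset\mathcal I(\bar P,\bar x)\quad\text{for all }(P,x)\in\mathcal S\text{ near }(\bar P,\bar x).\tag{2.2}$$

## 3 Auxiliary results

A problem is called *quadratic* if all its data are polynomials of degree at most two.

**Lemma 3.1** *Let $(\bar P,0)\in\mathcal S$, and let $\bar P_2$ consist of the second order Taylor polynomials of $\bar P$ at $0$. Then $(\bar P_2,0)\in\mathcal S$. For each $i\in\mathcal I(\bar P,0)$, the pair $(\bar P_2,0)$ is a limit of pairs in $\mathcal N_i$ with quadratic data.*

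*Proof* Let $\chi$ be smooth, compactly supported and equal to $1$ near $0$. By Taylor's theorem, $\bar P+\chi(\cdot/\delta)(\bar P_2-\bar P)\to\bar P$ as $\delta\to0$. The origin is C-stationary for these problems, so by Theorem 2.1 it is strongly stable for small $\delta$. They agree with $\bar P_2$ near $0$, which proves the first claim. For the second, take $(P^\nu,x^\nu)\in\mathcal N_i$ tending to $(\bar P,0)$ and replace $P^\nu$ by its second order Taylor polynomials at $x^\nu$. □

For $\varepsilon>0$ define the smoothed feasible set

$$M_\varepsilon(P)=\{x:\ r_m(x)\ge0,\ s_m(x)\ge0,\ r_m(x)s_m(x)=\varepsilon^2,\ m=1,\dots,l\}.$$

The next lemma is known; see [3] and [13, Theorems 7 and 8]. We prove the version that we need.

**Lemma 3.2** *Let $(P,x^*)\in\mathcal N_i$ have smooth data. There is an open neighborhood $U$ of $x^*$ such that, for small $\varepsilon>0$, the function $f$ has exactly one critical point on the $d$-manifold $M_\varepsilon(P)\cap U$. This point is nondegenerate, has Morse index $i$, and tends to $x^*$ as $\varepsilon\to0$.*

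*Proof* Put $u_m=r_m$ and $v_m=s_m$ for biactive $m$, and $w_m=r_ms_m$ for the other $m$. By MPCC-LICQ these functions extend to a chart $(u,v,w,z)$ centered at $x^*$. In this chart $f_{u_m}(0)=\rho_m$, $f_{v_m}(0)=\sigma_m$ and $f_z(0)=0$. Moreover, $H=f_{zz}(0)$ is the restricted Hessian of $\mathbf L$.

Parametrize $M_\varepsilon(P)$ by $(t,z)$, where $u_m=\varepsilon e^{t_m}$, $v_m=\varepsilon e^{-t_m}$ and $w_m=\varepsilon^2$. The critical points solve

$$e^{t_m}f_{u_m}-e^{-t_m}f_{v_m}=0\quad(m\in I_{rs}(x^*)),\qquad f_z=0.$$

If $U$ is small, these equations force $t$ to be close to the vector $t^*$ given by $e^{2t_m^*}=\sigma_m/\rho_m$. The system is smooth in $(\varepsilon,t,z)$ and is solved by $(0,t^*,0)$. Its Jacobian there with respect to $(t,z)$ is block triangular, with diagonal blocks $R=\operatorname{diag}(2e^{t_m^*}\rho_m)$ and $H$. The implicit function theorem gives existence, uniqueness and convergence.

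In the Hessian of $f$ with respect to $(t,z)$, multiply the $t$-rows and $t$-columns by $\varepsilon^{-1/2}$. The result tends to $\operatorname{diag}(R,H)$, which is nonsingular and has $i$ negative eigenvalues. □

**Lemma 3.3** *Let $d\ge1$. Any two pairs in $\mathcal N_i$ are joined by a path in $\mathcal S$ along which MPCC-LICQ holds.*

*Proof* Call a pair $(P,0)$ *normal* if, in some linear coordinates $(u,v,w,z)$, each $(r_m,s_m)$ is one of $(u_m,v_m)$, $(w_m,1)$, $(1,w_m)$, and

$$f=\sum_{m\in I_{rs}(0)}\kappa_m(u_m+v_m)+\sum_j\pm z_j^2,\qquad\kappa_m\in\{-1,1\}.$$

*Step 1* Every pair in $\mathcal N_i$ is joined within $\mathcal N_i$ to a normal pair with the same active set. To see this, translate the point to $0$ and write $f=\mathbf L+\sum_a y_ag_a$. Complete the active gradients by linear forms $z_j$ such that the quadratic part of $\mathbf L$ equals $\sum\pm z_j^2$ on the tangent space. Now interpolate linearly

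- each active $g_a$ to its linear part, and each inactive $g_a$ to $1$,
- each biactive $y_a$ to its sign, and each other $y_a$ to $0$,
- $\mathbf L$ to $\sum\pm z_j^2$.

The active gradients, the signs of the biactive multipliers and the restricted Hessian do not change.

*Step 2* Let $m$ be biactive in a normal pair. Interpolate the term $\kappa_m(u_m+v_m)$ linearly to

$$\kappa_m\big((u_m-\theta)^2+v_m\big)\quad\text{with }\theta=-\tfrac12 .$$

Then increase $\theta$ to $1$ and follow the point with $u_m=\max\{\theta,0\}$ and all other coordinates zero. This path lies in $\mathcal N_i$ except at $\theta=0$.

We check strong stability at $\theta=0$. After a small perturbation, nearby C-stationary points have nearby multipliers, by MPCC-LICQ. So $\kappa_m\sigma_m>0$, and all active constraints other than $r_m$ stay active. Consider the manifold on which those constraints vanish and $r_m=\xi$. For small $\xi$, the implicit function theorem gives a unique critical point of $f$ on it near $0$. The multiplier $\rho_m(\xi)$ of this point is $\mathcal C^1$-close to $2\kappa_m\xi$. The point is C-stationary exactly if $\min\{\xi,\kappa_m\rho_m(\xi)\}=0$. The left side is strictly increasing and has one zero, which tends to $0$ with the perturbation. This proves strong stability.

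Thus we can make $r_m$ inactive. By symmetry we can make $s_m$ inactive instead.

*Step 3* By Steps 1 and 2 it suffices to join normal pairs in $\mathcal N_i$ without biactive constraints. Two of them with the same active set differ by a linear change of variables. Since $d\ge1$, we may replace $z_1$ by $-z_1$ and assume that its determinant is positive. It is then joined to the identity by invertible matrices.

Finally, for any $m$ and any choice of active constraints in the other pairs, $\mathcal N_i$ contains a normal pair with $I_{rs}(0)=\{m\}$. Applying Step 2 to it in both ways shows that the active constraint of pair $m$ can be switched. □

## 4 Simple singular points

**Definition 4.1** A feasible point $\bar x$ of $\bar P$ is a *simple singular point* if $I_{rs}(\bar x)\neq\emptyset$, there are exactly $n+1$ active constraints, their gradients span $\mathbb R^n$, and there is a singular vector $\gamma$ with $\gamma_a\ne0$ for all $a\in A_{rs}(\bar x)$.

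We omit the argument $\bar x$ from the index sets. At such a point $|I_{rs}|=d+1$. The two components of $\gamma$ in a biactive pair have the same sign. Let $p$ and $q$ be the numbers of biactive pairs with positive and negative sign, so that

$$p+q=d+1.\tag{4.1}$$

The solutions of (2.1) supported on $A$ form a line $y(t)=y^0+t\gamma$. For $a\in A_{rs}$ write $y_a(t)=\gamma_a(t-t_a)$. For $m\in I_{rs}$ let $J_m$ be the open, possibly empty, interval between $t_m$ and $t_{l+m}$. Then

$$\mathcal L(\bar P,\bar x)=\{y(t):t\in T\},\qquad T=\mathbb R\setminus\bigcup_{m\in I_{rs}}J_m .$$

Call $a\in A_{rs}$ *exposed* if $t_a\in T$. Indices $a^-$ and $a^+$ with the smallest and the largest value of $t_a$ are always exposed.

**Lemma 4.1** *Let $\bar x$ be a simple singular point such that*

$$t_b\ne t_a\quad\text{for every exposed }a\text{ and every }b\in A_{rs}\setminus\{a\}.\tag{4.2}$$

*Then $\bar x$ is strongly stable if and only if $a^-$ and $a^+$ are the only exposed indices and $\gamma_{a^-}\gamma_{a^+}<0$. In that case*

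$$\mathcal I(\bar P,\bar x)=\begin{cases}\{p-1,\ q-1\}&\text{if }\gamma_{a^-}>0,\\ \{p,\ q\}&\text{if }\gamma_{a^-}<0.\end{cases}$$

*Proof* Throughout, $(P,x)$ is close to $(\bar P,\bar x)$. For $a\in A_{rs}$ the gradients of the $g_b$, $b\in A\setminus\{a\}$, form a basis. Hence these functions have a unique common zero $x^a$ near $\bar x$, and $x^a\to\bar x$ as $P\to\bar P$. Also, (2.1) has a unique solution $y^a(P,x)$ supported on $A\setminus\{a\}$, and it is close to $y(t_a)$.

Suppose that $x$ is C-stationary and $g_a(x)>0$ for some $a\in A$. Feasibility gives $a\in A_{rs}$, and the Lagrange vector is $y^a(P,x)$. If $a$ were not exposed, some pair of its components would have a negative product. So $a$ is exposed. By (4.2) its components with index in $A_{rs}\setminus\{a\}$ are nonzero, and therefore $x=x^a$.

Conversely, let $a$ be exposed with $g_a(x^a)>0$. Then $x^a$ is a nondegenerate C-stationary point with tangent space $\{0\}$ and C-index

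$$\big|\{m\in I_{rs}\setminus\{m(a)\}:\ \gamma_m(t_a-t_m)<0\}\big|.\tag{4.3}$$

Next let $a,b\in A_{rs}$. We have $g_A(x^a)-g_A(x^b)=G(x^a-x^b)$, where $G$ is the mean of the Jacobian of $g_A=(g_c)_{c\in A}$ on the segment joining the two points. This $(n+1)\times n$ matrix has a left null vector $\hat\gamma$ close to $\gamma_A$. Multiplying by it gives

$$\hat\gamma_ag_a(x^a)=\hat\gamma_bg_b(x^b).$$

So the numbers $\gamma_ag_a(x^a)$, $a\in A_{rs}$, have a common sign $\tau(P)\in\{-1,0,1\}$. Adding a small constant to one biactive constraint shows that both nonzero signs occur arbitrarily near $\bar P$.

If $\tau(P)=0$, all $x^a$ coincide, and their common value is the only candidate for a C-stationary point. It is again a simple singular point, and hence it is C-stationary. If $\tau(P)\ne0$, no nearby point has all $n+1$ constraints active. The nearby C-stationary points are then the distinct points $x^a$ with $a$ exposed and $\gamma_a\tau(P)>0$.

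Thus strong stability holds exactly if each sign of $\gamma_a$ occurs for exactly one exposed index. Evaluating (4.3) at $a^-$ and $a^+$ gives the index set. □

**Example 4.1** Let $n=5$, $l=3$, and consider

$$\begin{aligned}\min\ &x_1+3x_2+x_3+x_4-2x_5\\ \text{s.t. }&\min\{x_1,x_2\}=0,\quad\min\{x_3,x_4\}=0,\\ &\min\{\theta+x_1+x_2+x_3+x_4-x_5,\ x_5\}=0.\end{aligned}$$

The solutions of (2.1) are

$$(\rho_1,\sigma_1)=(1-t,3-t),\quad(\rho_2,\sigma_2)=(1-t,1-t),\quad(\rho_3,\sigma_3)=(t,t-2),$$

so $T=(-\infty,0]\cup[3,\infty)$. By Lemma 4.1 the origin is strongly stable for $\theta=0$. For $\theta>0$ the C-stationary point is the origin, a minimizer. For $\theta<0$ it is $(0,-\theta,0,0,0)$, a saddle point of C-index $1$.

The next family realizes all jumps that Lemma 4.1 allows. Its members can also be concatenated.

**Example 4.2** Let $d\ge1$, $0\le k\le d-1$ and $\theta\in[0,1]$. In $\mathbb R^{2d+2}$, with coordinates $u_0,v_0,\dots,u_d,v_d$, put

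$$Z_k=\sum_{m<k}(u_m+v_m)-\sum_{m>k+1}(u_m+v_m).$$

Let $\xi_0<\xi_1<\xi_2<\xi_3$ be equally spaced, with $\xi_0=-\theta^2$ and $\xi_3=(1-\theta)^2$. The problem $P_{k,\theta}$ is posed on the hyperplane

$$(1-\theta)u_k-\theta u_{k+1}+\theta(1-\theta)(v_k-v_{k+1}+Z_k)=1-2\theta.\tag{4.4}$$

Its constraints are $\min\{u_m,v_m\}=0$, $m=0,\dots,d$, and its objective function is

$$f_{k,\theta}=\theta u_k+(1-\theta)u_{k+1}-\xi_2v_k+\xi_1v_{k+1}-(1-2\theta)Z_k .$$

A continuous path of hyperplanes has a continuous path of affine parametrizations. So this is a continuous family of problems (1.1) with affine data, $n=2d+1$ and $l=d+1$.

We claim that $P_{k,\theta}$ has exactly one C-stationary point, and that it is strongly stable. Its only possibly nonzero coordinate is

$$u_k=\frac{1-2\theta}{1-\theta}\quad(\theta\le\tfrac12),\qquad u_{k+1}=\frac{2\theta-1}{\theta}\quad(\theta\ge\tfrac12).\tag{4.5}$$

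For $\theta\ne\frac12$ it is nondegenerate, with C-index $k$ if $\theta<\frac12$ and $d-1-k$ if $\theta>\frac12$.

For $0<\theta<1$ the solutions of (2.1) are listed in the following table, where $t\in\mathbb R$.

| pair | $\rho_m$ | $\sigma_m$ |
|---|---|---|
| $m<k$ | $t-(1-2\theta)$ | $t-(1-2\theta)$ |
| $m=k$ | $(t-\xi_0)/\theta$ | $t-\xi_2$ |
| $m=k+1$ | $(\xi_3-t)/(1-\theta)$ | $\xi_1-t$ |
| $m>k+1$ | $(1-2\theta)-t$ | $(1-2\theta)-t$ |

All products $\rho_m\sigma_m$ are nonnegative exactly if $t\notin(\xi_0,\xi_3)$. Note that $\xi_0<1-2\theta<\xi_3$. Hence, for such $t$, the only components that can vanish are $\rho_k$ at $t=\xi_0$ and $\rho_{k+1}$ at $t=\xi_3$. Together with (4.4), this gives (4.5). Nondegeneracy and the indices are read off from the table. At $\theta=\frac12$ the origin is a simple singular point, and it is strongly stable by Lemma 4.1.

It remains to treat the endpoints. On the feasible set we have

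$$\begin{aligned}\theta=0:&\quad (u_k,v_k)=(1,0),& f_{k,0}&=u_{k+1}+\tfrac13v_{k+1}-Z_k,\\ \theta=1:&\quad (u_{k+1},v_{k+1})=(1,0),& f_{k,1}&=u_k+\tfrac13v_k+Z_k.\end{aligned}\tag{4.6}$$

The remaining $d$ pairs are independent variables, and in each of them the two coefficients are nonzero and of equal sign. The claim follows.

Every failure of C-MFCQ at a strongly stable point can be reduced to Lemma 4.1. We use the device from [8] of deactivating constraints by adding constants.

**Lemma 4.2** *Let $(\bar P,\bar x)\in\mathcal S$ violate C-MFCQ. Then $l<n<2l$, the set $\mathcal L(\bar P,\bar x)$ is not convex, and there are $i,j\in\mathcal I(\bar P,\bar x)$, possibly equal, with $i+j=d\pm1$.*

*Proof* Let $E\subset A_{rs}(\bar x)$ contain at most one index from each pair. Let $P^E$ arise from $\bar P$ by adding a small positive constant to each $g_a$, $a\in E$. The admissible vectors of $P^E$ at $\bar x$ are those of $\bar P$ that vanish on $E$. Choose $E$ maximal such that $P^E$ has a singular vector $\gamma$ at $\bar x$. By maximality, no singular vector of $P^E$ vanishes at a biactive index of $P^E$.

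The point $\bar x$ is an FJC point of $P^E$. By Theorem 2.1 it is strongly stable and has at least $n+1$ active constraints. Since $l\le n$, it has a biactive index $a$.

Suppose that the linear relations among the active gradients of $P^E$ form a space of dimension at least two. Then there is a relation $\gamma'\neq0$ with $\gamma'_a=0$. The segment from $\gamma$ to $\gamma'$ avoids $0$. Its first point with a vanishing biactive component is a singular vector, which is a contradiction. So the space of relations is a line, and $\bar x$ is a simple singular point of $P^E$.

Adding $\sum_{a\in A_{rs}}e_aDg_a(\bar x)x$ to the objective function of $P^E$ shifts $y^0$ by $e$. In this way the numbers $t_a$ can be moved independently by small amounts, and $\bar x$ stays strongly stable by Theorem 2.1. Make them pairwise distinct. Lemma 4.1 then gives $p,q\ge1$. By (4.1) we get $2\le d+1\le l$, that is, $l<n<2l$. The same lemma and (2.2) provide $i$ and $j$.

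Finally, suppose that $\mathcal L(\bar P,\bar x)$ is convex. Then so is its linear section $\mathcal L(P^E,\bar x)$. Since $T$ contains all $t$ of large modulus, $T=\mathbb R$, and all $J_m$ are empty. A small change of the $t_a$ makes the $J_m$ nonempty with pairwise disjoint closures. Then (4.2) holds and all $2(d+1)\ge4$ biactive indices are exposed. This contradicts Lemma 4.1. □

## 5 A necessary condition on the index set

Lemma 4.1 alone does not bound $\mathcal I$. A point with many active constraints could be a limit of many simple singular points, and the reflections $i\mapsto d-1-i$ and $i\mapsto d+1-i$ compose to a shift by two. We exclude this by comparing the level sets just above and just below the stationary value.

**Theorem 5.1** *Let $(\bar P,\bar x)\in\mathcal S$. Then $|\mathcal I(\bar P,\bar x)|\le2$, and two distinct elements add up to $d-1$ or $d+1$. If C-MFCQ holds at $\bar x$, then $|\mathcal I(\bar P,\bar x)|=1$.*

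*Proof* Assume $\bar x=0$ and $\bar f(0)=0$. By Lemma 3.1 we may assume that $\bar P$ is quadratic and consider only indices obtained from quadratic perturbations. Take $V$ and $W$ from Theorem 2.1. The proof has five steps.

*Step 1* For $\lambda\in[0,1]^l$ put

$$N_m=\lambda_mDr_m(x)+(1-\lambda_m)Ds_m(x),\qquad N=(N_1,\dots,N_l).$$

At $x\in M(P)$ we allow every $\lambda$ with $\lambda_mr_m(x)=(1-\lambda_m)s_m(x)=0$ for all $m$. A nontrivial combination of the $N_m$ then has the form $\sum_a y_aDg_a(x)$ with an admissible $y\ne0$. Hence the $N_m$ are linearly independent under C-MFCQ, and $Df(x),N$ are linearly independent if $x$ is not an FJC point.

At $x\in M_\varepsilon(P)$ we take $\lambda_m=s_m/(r_m+s_m)$. Then $N_m$ is a positive multiple of $D(r_ms_m)(x)$, and

$$0\le\lambda_mr_m=(1-\lambda_m)s_m\le\varepsilon/2 .$$

This gives the following limit property. If $P^\nu\to P$, $\varepsilon_\nu\to0$, and $x^\nu\in M_{\varepsilon_\nu}(P^\nu)$ tends to $x$, then $x\in M(P)$ and every accumulation point of the $\lambda^\nu$ is allowed at $x$.

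*Step 2* For $J\subset\{1,\dots,2l\}$ consider the semialgebraic set of all $x\ne0$ with

$$\bar f(x)=0,\qquad\bar g_a(x)=0\ \ (a\in J),\qquad x^T\in\operatorname{span}\{D\bar f(x),\ D\bar g_a(x),\ a\in J\}.$$

Along any $\mathcal C^1$-curve in this set we have $x^T\dot x=0$, so $\|x\|$ is constant. By the curve selection lemma [1], $0$ is not in its closure. Choose a closed ball $B\subset V$ centered at $0$ that misses all these sets, and let $S$ be its boundary.

The origin is the only FJC point of $\bar P$ in $B$. Therefore $x^T,D\bar f(x),N$ are linearly independent for all $x\in M(\bar P)\cap S$ with $\bar f(x)=0$ and all allowed $\lambda$. By compactness there is $\eta>0$ such that this remains true for $|\bar f(x)|\le\eta$.

*Step 3* Define the compact sets

$$Y=\{x\in M_\varepsilon(P)\cap B:\ |f(x)|\le\eta\},\qquad Y^\pm=\{x\in Y: f(x)=\pm\eta\}.$$

By Steps 1 and 2 there are $\varepsilon_0>0$ and an open convex neighborhood $\Omega\subset W$ of $\bar P$ in the space of quadratic problems with the following properties. For $(P,\varepsilon)\in\Omega\times(0,\varepsilon_0)$ and $x\in Y$:

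(a) if $x\in Y^\pm$, then $Df(x),N$ are linearly independent;

(b) if $x\in S$, then $x^T,Df(x),N$ are linearly independent;

(c) if C-MFCQ holds at $(\bar P,0)$, then the $N_m$ are linearly independent.

By (a) and (b), the sets $Y^+$ are the fibers of a proper submersion from a manifold with boundary to $\Omega\times(0,\varepsilon_0)$, whose restriction to the boundary is also a submersion. Such a map is a locally trivial fibration, by Ehresmann's theorem or Thom's first isotopy lemma [4]. The same holds for $Y^-$. So the homeomorphism types of $Y^+$ and $Y^-$, which may be empty, do not depend on $(P,\varepsilon)$.

Under C-MFCQ, (a)–(c) show that the sets $Y$ form a family of manifolds with corners whose projection is a submersion on every stratum. In that case the homeomorphism type of the pair $(Y,Y^-)$ is constant as well.

*Step 4* Let $i$ be one of the indices under consideration. Choose $P\in\Omega$ such that $(P,\hat x(P))\in\mathcal N_i$, $\hat x(P)\in B\setminus S$ and $|f(\hat x(P))|<\eta$. Take $U$ from Lemma 3.2. The problem $P$ has no FJC point in $B\setminus U$. By Step 1, $Df,N$ are therefore linearly independent on $Y\setminus U$ for small $\varepsilon$.

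Thus $Y$ is a compact $d$-manifold with corners on which $f$ has exactly one critical point. This point is interior and nondegenerate, with Morse index $i$. By (b) and a partition of unity, $f$ has a gradient-like vector field tangent to $Y\cap S$. So the cell attachment theorem [14, §3] applies to both $f$ and $-f$. With coefficients in $\mathbb Z_2$,

$$\dim H_k(Y,Y^-)=\delta_{k,i},\qquad\dim H_k(Y,Y^+)=\delta_{k,d-i}.\tag{5.1}$$

Under C-MFCQ, Step 3 now shows that $i$ is unique.

*Step 5* Let $\pi(X)=\sum_k\dim H_k(X)\,t^k$. By Step 3 the polynomial $\Delta=\pi(Y^+)-\pi(Y^-)$ does not depend on $(P,\varepsilon)$, and hence not on $i$. The long exact sequences of the pairs in (5.1) give

$$\pi(Y)-\pi(Y^-)\in\{t^i,\ -t^{i-1}\},\qquad\pi(Y)-\pi(Y^+)\in\{t^{d-i},\ -t^{d-i-1}\}.$$

We subtract and distinguish three cases according to the value $\Delta(1)$.

*Case 1* $\Delta(1)=2$. Then $\Delta=t^i+t^{d-1-i}$. This determines $i$ up to $i\mapsto d-1-i$.

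*Case 2* $\Delta(1)=-2$. Then $\Delta=-t^{i-1}-t^{d-i}$. This determines $i$ up to $i\mapsto d+1-i$.

*Case 3* $\Delta(1)=0$. Then $\Delta=t^i-t^{d-i}$ or $\Delta=t^{d-1-i}-t^{i-1}$. If $\Delta=0$, both forms give $i=d/2$. Otherwise the two exponents of $\Delta$ add up to $d$ in the first form and to $d-2$ in the second. So $\Delta$ determines the form, and then it determines $i$.

This completes the proof. □

## 6 Main results

**Theorem 6.1** *Let $\bar x$ be a strongly stable C-stationary point of a problem $\bar P$ of the form (1.1).*

(1) *If C-MFCQ holds at $\bar x$, then $\mathcal I(\bar P,\bar x)$ has one element.*

(2) *If C-MFCQ fails at $\bar x$, then $l<n<2l$, the set $\mathcal L(\bar P,\bar x)$ is not convex, and $\mathcal I(\bar P,\bar x)=\{i,j\}$ with $i+j=d\pm1$. Here $i=j$ is permitted.*

*Conversely, let $l<n<2l$, and let $i,j\in\{0,\dots,d\}$ satisfy $i+j=d\pm1$. Then case (2) occurs with index set $\{i,j\}$, for a problem with affine data that satisfies A2.*

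*Proof* Statement (1) is part of Theorem 5.1. The first two claims of (2) are in Lemma 4.2. The third follows from Lemma 4.2 if $\mathcal I$ has one element, and from Theorem 5.1 otherwise.

For the converse take $P_{k,1/2}$ from Example 4.2. Its index set is $\{k,d-1-k\}$. Reversing the sign of the objective function gives $\{d-k,k+1\}$. As $k$ runs from $0$ to $d-1$, these are all the required sets. No Lagrange vector has two vanishing components, so A2 holds.

To reach the given $n$ and $l$, add $l-d-1\ge0$ variables $w_\mu$ with constraints $\min\{w_\mu,1\}=0$. This does not affect the analysis of Example 4.2. □

For even $d$ the two indices in (2) are different. This gives a substitute for the theorem of Günzel and Jongen [5].

**Corollary 6.1** *Let $d$ be even and $(\bar P,\bar x)\in\mathcal S$. Then C-MFCQ holds at $\bar x$ if and only if $|\mathcal I(\bar P,\bar x)|=1$.*

We turn to paths. Let $\Gamma$ be the graph with vertices $0,\dots,d$ in which distinct $i$ and $j$ are adjacent exactly if $n<2l$ and $i+j=d\pm1$.

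**Theorem 6.2** *Let $d\ge1$. A pair in $\mathcal N_i$ and a pair in $\mathcal N_j$ are joined by a path in $\mathcal S$ if and only if $i$ and $j$ lie in the same component of $\Gamma$. The least possible number of parameter values at which such a path violates C-MFCQ is $\operatorname{dist}_\Gamma(i,j)$. The number of path components of $\mathcal S$ is*

$$\begin{cases}d+1&\text{if }n\ge2l,\\ 2&\text{if }n<2l\text{ and }d\text{ is odd},\\ 1&\text{if }n<2l\text{ and }d\text{ is even}.\end{cases}$$

*Proof* By Theorem 6.1 every index set is a vertex or an edge of $\Gamma$. By (2.2) the component of $\Gamma$ containing it is locally constant on $\mathcal S$. This proves necessity.

Now let a path violate C-MFCQ only finitely often. On each interval between the violations the index set is a single vertex, which is constant by (2.2). At a violation, the vertices on both sides belong to the index set there, so they are equal or adjacent. Hence there are at least $\operatorname{dist}_\Gamma(i,j)$ violations.

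Conversely, every edge of $\Gamma$ is traversed by one of the paths $\theta\mapsto P_{k,\theta}$, after reversing the sign of the objective function if necessary and adding variables as above. Such a path violates C-MFCQ only at $\theta=\frac12$. Follow a shortest path in $\Gamma$ and join consecutive pieces, as well as the two given pairs, by Lemma 3.3. The resulting path has exactly $\operatorname{dist}_\Gamma(i,j)$ violations.

Every pair in $\mathcal S$ is joined to a nondegenerate one. Indeed, follow $\hat x$ along a segment in $W$ that ends at a problem with only nondegenerate C-stationary points. All $\mathcal N_i$, $0\le i\le d$, are nonempty. So the path components of $\mathcal S$ correspond to the components of $\Gamma$.

If $n\ge2l$, then $\Gamma$ has no edges. Let $n<2l$. For odd $d$ the edges preserve parity. Moreover, for $0\le i\le d-2$, consecutive terms of $i,\ d-1-i,\ i+2$ are equal or adjacent. So the components are the two parity classes. For even $d$ the graph is the path

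$$0,\ \ d-1,\ \ 2,\ \ d-3,\ \ \dots,\ \ d-2,\ \ 1,\ \ d,$$

which has $d$ edges. □

**Corollary 6.2** *Let $d\ge1$. A nondegenerate minimizer and a nondegenerate maximizer are joined by a path of strongly stable C-stationary points if and only if $n<2l$ and $d$ is even. Every such path violates C-MFCQ at least $d$ times.*

The bound is attained even by a family in which no other C-stationary point ever appears.

**Theorem 6.3** *Let $d\ge2$ be even, $n=2d+1$ and $l=d+1$. There is a continuous family $P^\theta$, $\theta\in[0,1]$, of problems (1.1) with affine data such that:*

(1) *Each $P^\theta$ has exactly one C-stationary point $x^\theta$ in $\mathbb R^n$. It is strongly stable and depends continuously on $\theta$.*

(2) *The point $x^0$ is the unique global minimizer of $P^0$, and $x^1$ is the unique global maximizer of $P^1$.*

(3) *C-MFCQ fails at $x^\theta$ for exactly $d$ values of $\theta$. For all other values $x^\theta$ is nondegenerate.*

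*Proof* For $k=0,\dots,d-1$ in turn, run through the family of Example 4.2 with objective function $(-1)^kf_{k,\theta}$. The end of stage $k$ and the beginning of stage $k+1$ are posed on the same hyperplane $u_{k+1}=1$. By (4.6), in both objective functions the coefficients of $u_m$ and $v_m$ are nonzero for $m\neq k+1$. Their sign is $(-1)^k$ for $m\le k$ and $(-1)^{k+1}$ for $m\ge k+2$.

Join the two objective functions linearly. The signs persist. So the only C-stationary point is the one with $u_{k+1}=1$ and all other coordinates zero, and it stays nondegenerate.

Concatenate all pieces and parametrize the resulting path of hyperplanes continuously. Example 4.2 gives (1) and (3). At the start, all coefficients of the $d$ free pairs are positive. At the end, they all have the sign $(-1)^{d-1}=-1$. This gives (2). □

## 7 Final remarks

The two assumptions of [8] play different roles. Assumption A2 is not needed for the C-index to be stable. Assumption A1 cannot be weakened in [8, Theorems 6.2 and 6.3] so as to cover even one further strongly stable point, because every such point has a nonconvex set of Lagrange vectors.

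For homotopy methods, Theorem 6.3 shows that existence, global uniqueness and strong stability along a whole path do not guarantee that the type of the point is kept. Checking C-MFCQ along a strongly stable path does guarantee it, and for $n\ge2l$ this condition holds automatically.

Equality constraints $h(x)=0$ are covered by our results, since they can be written as $\min\{h(x),1\}=0$. Additional inequality constraints are not covered. The proof of Theorem 5.1 uses the fact that $f$ and $-f$ have the same C-stationary points, and inequality constraints destroy this symmetry.
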